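# Nearly Dimension-Free First-Order Bilevel Optimization under Slater's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Known dimension-free guarantees for the hyperobjective of a bilevel program with coupled constraints require linearly independent active constraints, together with exact knowledge of a multiplier or an active set. We show that none of these is needed. Consider a smooth, strongly convex lower-level problem with general convex conic constraints and bounded multipliers, as Slater's condition provides. If the hyperobjective is Lipschitz, we find a $(\delta,\epsilon)$-Goldstein stationary point in $\widetilde O(\delta^{-2}\epsilon^{-6})$ first-order oracle calls. The bound is polylogarithmic in the dimension and in the number of constraints. With no Lipschitz assumption, $\widetilde O(\delta^{-3}\epsilon^{-5}\theta^{-6})$ calls give Goldstein stationarity up to an additional relative error $\theta$. The method uses only primal solutions. It rests on a proximal change of variables that makes every such hyperobjective Lipschitz, and on an adaptive smoothing scheme that prevents this change from creating false stationary points.

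## 1 Introduction

A bilevel program with convex lower-level constraints takes the form

$$\text{minimize}_{x\in\mathbb R^d}\ F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y\{g(x,y): h(x,y)\in-\mathcal K\},\tag{1.1}$$

where $\mathcal K\subseteq\mathbb R^m$ is a closed convex cone. The constraints are *coupled*, meaning that they depend on $x$. The model covers linear, second-order cone and semidefinite constraints, which arise when training through convex optimization layers [1].

Without constraints, (1.1) can be solved to stationarity using gradients alone [2]. Kornowski, Padmanabhan, Wang, Zhang and Sra [3] extended this to linear inequalities, assuming full row rank and a Lipschitz solution map. They reach $(\delta,\epsilon)$-Goldstein stationarity in $\widetilde O(d\delta^{-1}\epsilon^{-3})$ calls, or in $\widetilde O(\delta^{-1}\epsilon^{-4})$ calls given the exact optimal multiplier. They ask whether the multiplier oracle can be removed and whether general convex constraints can be handled. For the latter they suggest a primal-only oracle.

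Both the rank condition and the Lipschitz condition are restrictive. For bounded feasible sets, linear independence of the active constraints (LICQ) at every $x$ forces the face structure to be independent of $x$ [4]. Without LICQ, $y^*$ need not be locally Lipschitz [5]. Even when it is, the size of the data does not control its constant. For example,

$$\min_{y\in\mathbb R^2}\ y_1+\tfrac12\|y\|^2\quad\text{subject to}\quad y_1\ge\pm(x-ty_2)\tag{1.2}$$

has multipliers summing to at most $1+|x|$ for every $t\in(0,1]$. Yet $y^*(x)=(0,x/t)$ for $|x|\le t^2$.

Convex programming ordinarily asks only for Slater's condition. This leads to the question:

> *Is Slater's condition enough for nearly dimension-free first-order bilevel optimization?*

### 1.1 Our contributions

We answer this question positively. All guarantees concern the true hyperobjective $F$. The notation $\widetilde O$ hides a polynomial in the regularity constant $\kappa$ of Section 2.1, and polylogarithmic factors in the other parameters, including $d$ and $m$.

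**(1) General convex constraints.** Our first result settles both questions of [3], with larger exponents, and also removes LICQ.

**Theorem 1.1** (Informal; Corollary 4.2). *If the multipliers are bounded and $F$ is $L$-Lipschitz, a $(\delta,\epsilon)$-Goldstein stationary point can be found in $\widetilde O(L^4\delta^{-2}\epsilon^{-6})$ first-order calls.*

To our knowledge, the only earlier approach with comparable hypotheses is zeroth-order, and its cost is linear in $d$.

**(2) No assumption on the solution map.** When subgradients can be arbitrarily large, it is natural to compare a convex combination with the size of its terms. We call a point $(\delta,\epsilon,\theta)$-stationary if subgradients $\xi_i$ taken within distance $\delta$ admit convex weights with

$$\Big\|\sum_i\alpha_i\xi_i\Big\|\le\epsilon+\theta\sum_i\alpha_i\|\xi_i\|.\tag{1.3}$$

**Theorem 1.2** (Informal; Theorem 4.1). *If the multipliers are bounded, a $(\delta,\epsilon,\theta)$-stationary point can be found in $\widetilde O(\delta^{-3}\epsilon^{-5}\theta^{-6})$ first-order calls, whether or not $F$ is Lipschitz.*

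For linear constraints, this bound involves no Hoffman constant and no smallest singular value.

**(3) Differentiating through degenerate programs.** The same tools give a hypergradient oracle that remains valid when the KKT matrix is singular.

**Theorem 1.3** (Informal; Theorem 5.2). *In the setting of Theorem 1.1, $\widetilde O(L^4\delta^{-1}\epsilon^{-4})$ calls produce a vector within expected distance $\epsilon$ of the Goldstein subdifferential at a given point.*

The main new tool is a smoothing lemma for convex functions (Lemma 4.3). Let $U$ be convex and $1$-Lipschitz. Averaging its Hessian over a ball of radius $\sigma$ can leave an eigenvalue of order $\sqrt d/\sigma$ [6]. If $\nabla^2U\preceq(6N/\sigma)I$, we choose $N$ points in that ball adaptively so that the average Hessian has expected norm $O(\log(dN)/\sigma)$.

### 1.2 Related work

The direct predecessor of this paper is [3], whose approach was extended to stochastic oracles in [7]. Zhao et al. [8] obtain $\widetilde O(\delta^{-1}\epsilon^{-3})$, including for certain convex constraints, under LICQ and correct identification of the active set. Their rate is better than ours when those assumptions hold. It matches the lower bound for general Lipschitz optimization [9].

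Other works handle convex constraints but certify KKT conditions of a reformulation [10, 11]. Hong and Grigas [12] certify stationarity of a barrier surrogate over a fixed polytope.

Yang, Jiang and Yue [13] study a feasible set that does not depend on $x$, with a locally Lipschitz hyperobjective. They show that penalty directions can converge to a false stationary point. They repair this by ball smoothing, which converts a uniform error in values into an error in mean gradients. We use that conversion too. With coupled constraints it is insufficient by itself, because it leaves the variance of the penalty gradient uncontrolled.

Several other ingredients are known. Our change of variables is Minty's parametrization [14] of the subdifferential of a convexified value function. Our search for descent follows [15, 16]. Differencing perturbed lower-level solutions follows [2, 3].

Gaussian sketches of matrix multiplicative weights appear in [17, 18]. In those works, the matrix revealed in a round does not depend on that round's sketch. Here the sketch determines where the matrix is evaluated, and convexity controls the result. Sampling distributions adapted to a function also appear, for different purposes, in [19, 20].

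## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathbb B_r(c)$ for a closed ball, and $z=(x,y)$. A function is $\kappa$-smooth if its gradient is $\kappa$-Lipschitz. Throughout, $\delta,\epsilon,\theta\in(0,1]$.

**Definition 2.1** ([15, 21]). For locally Lipschitz $F$, the Goldstein subdifferential $\partial_\delta F(c)$ is the convex hull of the Clarke subgradients at points of $\mathbb B_\delta(c)$. The point $c$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta F(c))\le\epsilon$.

**Definition 2.2.** For continuous $F$, the point $c$ is *$(\delta,\epsilon,\theta)$-stationary* if (1.3) holds for some convex weights and finitely many Fréchet subgradients $\xi_i$ at interior points of $\mathbb B_\delta(c)$.

Such a point has no unit direction whose entire $\theta$-neighborhood decreases $F$ at a rate above $\epsilon$ throughout the ball. If $F$ is $L$-Lipschitz on the ball, the point is $(\delta,\epsilon+\theta L)$-stationary.

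For a radius $\rho$, write $\bar\phi(p)=\mathbb E\,\phi(p+\rho\zeta)$, with $\zeta$ uniform in $\mathbb B_1(0)$. We use the following standard facts.

- **(F1) Ball smoothing.** If $\phi:\mathbb R^d\to\mathbb R$ is Lipschitz, then $\bar\phi$ is $C^1$ and $\nabla\bar\phi=\overline{\nabla\phi}$. By the divergence theorem, $\|\nabla\bar\phi\|\le(d/\rho)\sup|\phi|$.
- **(F2) Mean value inequality** [22, §3.2]. Let $F$ be continuous near a segment $[x,x']$, and let $t>0$. Some Fréchet subgradient $\xi$, at a point within distance $t$ of the segment, satisfies $F(x)-F(x')\le\langle\xi,x-x'\rangle+t$.
- **(F3) Gaussian integration by parts.** If $R$ is Lipschitz and $p\sim\mathcal N(o,\Sigma)$, then $\mathbb E\langle R(p),p-o\rangle=\mathbb E\operatorname{tr}(\Sigma\nabla R(p))$.
- **(F4) Lieb–Thirring inequality** [23, §IX.2]. For $A,Y\succeq0$ and integers $K\ge1$, $\operatorname{tr}(A^{1/2}YA^{1/2})^K\le\operatorname{tr}(A^KY^K)$.
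- **(F5) Consequence of Lieb's theorem** [24, §3.4]. For a fixed symmetric $Y$ and a bounded random symmetric $X$, $\mathbb E\operatorname{tr}e^{Y+X}\le\operatorname{tr}\exp(Y+\log\mathbb Ee^X)$.

### 2.1 Assumptions

One oracle call returns the values and first derivatives of $f,g,h$ at any point $z$. We count these calls. Explicit convex subproblems built from the answers require no further calls. This is also the accounting of [25], on which the lower-level solves in [3] rely.

The lower-level feasible sets are convex, and $F=+\infty$ where they are empty. Given a starting point $(x_0,y_0)$, set

$$\mathcal X_0=\{F\le F(x_0)\},\qquad\mathcal X=\mathcal X_0+\mathbb B_1(0),\qquad\mathcal L_\lambda=g+\langle\lambda,h\rangle.$$

A *multiplier* at $x$ is a vector $\lambda$ in the dual cone $\mathcal K^*$ with $\min_y\mathcal L_\lambda(x,y)=g(x,y^*(x))$.

**Assumption 2.3.** We are given $\kappa,\Delta\ge1$ and a compact convex set $\Lambda\subset\mathcal K^*$ containing $0$, such that:

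1. $f$ is $\kappa$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.
2. For each $\lambda\in\Lambda$, $\mathcal L_\lambda$ is $\kappa$-smooth in $z$ and $\kappa^{-1}$-strongly convex in $y$.
3. At each $x\in\mathcal X$, the lower-level problem is feasible and has a multiplier in $\Lambda$. Moreover, $\|\nabla_xh(x,y^*(x))^\top\lambda\|\le\kappa$ for all $\lambda\in\Lambda$.

**Assumption 2.4.** A given number $S\ge1$ bounds the Lipschitz constants of $\nabla f,\nabla h,\nabla^2g,\nabla^2h$. It also bounds $\|\lambda\|$ on $\Lambda$, $\|\nabla h(x,y^*(x))\|$ on $\mathcal X$, and $\|y_0-y^*(x_0)\|$.

The constant $S$ enters our bounds only through its logarithm.

Slater's condition supplies $\Lambda$. For smooth convex inequalities, suppose each $x\in\mathcal X$ has a point $\hat y$ with $h_i(x,\hat y)\le-s<0$ for all $i$ and $g(x,\hat y)-g(x,y^*(x))\le D$. Evaluating the Lagrangian at $\hat y$ shows that

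$$\Lambda=\{\lambda\ge0:\|\lambda\|_1\le D/s\}$$

contains every multiplier. Then $\kappa$ depends on bounds for the individual constraints and not on their number. For semidefinite constraints, the trace replaces the $\ell_1$ norm. Multipliers need not be unique.

Finally, $L\in[1,\infty]$ denotes a given bound on the Lipschitz constant of $F$ on unit balls centered in $\mathcal X_0$. The choice $L=\infty$ is always allowed.

## 3 Lower-level problem with convex constraints: a Lipschitz reparametrization

Let $\psi_0(u)=\max_{\lambda\in\Lambda}\langle\lambda,u\rangle$. For $\tau>0$, let $\psi_\tau$ be a convex $C^3$ function such that

$$\nabla\psi_\tau\in\Lambda,\qquad|\psi_\tau-\psi_0|\le\tau,\qquad\|\nabla^2\psi_\tau\|,\ \|\nabla^3\psi_\tau\|\le\operatorname{poly}(m,S,1/\tau).$$

Convolving $\psi_0$ with a Gaussian of standard deviation $\tau/(S\sqrt m)$ always gives such a function. For the $\ell_1$ set above, log-sum-exp is an explicit choice.

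Fix a center $c\in\mathcal X_0$ and a vector $a$ within distance $\kappa$ of $\nabla_xg(c,y^*(c))$. For $\tau\ge0$ and $\gamma>0$, define

$$W_\tau(z)=g(z)+\psi_\tau(h(z))-\langle a,x\rangle+2\kappa^3\|x-c\|^2,$$

$$z_\tau(p)=\arg\min_{z=(x,y)}\Big\{W_\tau(z)+\frac1{2\gamma}\|x-p\|^2\Big\}.\tag{3.1}$$

Thus the lower level may move $x$ slightly away from the proposed point $p$. Let $P_\tau(p)$ be the $x$-component of $z_\tau(p)$, and set

$$\Phi_\tau=f\circ z_\tau,\qquad R_\tau(p)=p-P_\tau(p),\qquad M_\tau=\nabla R_\tau.$$

We use the constants

$$C=100\kappa^7,\qquad G=\sqrt{2\kappa^3/\gamma},\qquad B=\min\{G,L\},\qquad\omega=2\sqrt{\kappa\tau}.$$

**Lemma 3.1.** *Suppose $\omega\le\gamma\le1/(2\kappa)$.*

1. *$P_\tau$ is $1$-Lipschitz and $\Phi_\tau$ is $G$-Lipschitz. Wherever both are differentiable, every vector $e$ satisfies*
$$\|M_\tau e\|^2\le e^\top M_\tau e,\qquad\langle\nabla\Phi_\tau,e\rangle^2\le G^2e^\top M_\tau e.$$
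2. *$\|z_\tau(p)-z_0(p)\|\le\omega$ for all $p$.*
3. *$\|R_\tau(p)\|\le C\gamma(1+\|p-c\|)$ for all $p$.*
4. *$\Phi_0(p)=F(P_0(p))$ whenever $P_0(p)\in\mathbb B_1(c)$. On $\mathbb B_1(c)$, $F$ is continuous and $|\Phi_0-F|\le GC\gamma$.*

The constant $G$ does not depend on $\tau$. We can therefore make $\tau$ very small without increasing the bound on the variance of gradient estimates.

However, $\Phi_0$ can be flat where $F$ is not. In (1.2), take $t=0$ and replace $x$ by $\langle v,x\rangle$ for a unit vector $v$. Let $f=\langle v,x\rangle$ near $c=0$, and take $a=0$. Then $\nabla F=v$ near $c$, while $\Phi_0$ vanishes there on the slab $|\langle v,p\rangle|\le\gamma$. When $d\gg(\delta/\gamma)^2$, this slab contains almost all of $\mathbb B_\delta(0)$. Isotropic smoothing would report a false stationary point.

The next lemma bounds the lost slope in terms of $M_0$.

**Lemma 3.2.** *Suppose $\gamma\le\delta/(10C)$ and $\theta G\ge2$. On $\mathbb B_{3\delta/4}(c)$, the function $\Phi_0$ is $B$-Lipschitz and $|\Phi_0-F|\le2BC\gamma$. If $c$ is not $(\delta,\epsilon,\theta)$-stationary, there is a unit vector $v$ such that, almost everywhere in that ball,*

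$$\langle\nabla\Phi_0,v\rangle\ \ge\ \epsilon+\frac\theta2\|\nabla\Phi_0\|-\frac{6B}\theta\,v^\top M_0v.\tag{3.2}$$

Both lemmas are proved in Appendix A.

## 4 Lower-level problem with convex constraints: optimization with adaptive smoothing

The direction $v$ in (3.2) is unknown. We need sample points at which $M_0$ is small, on average, in every direction. We obtain them by perturbing most strongly along the directions in which earlier samples had large curvature.

Let $k=\lceil\log_2(2d)\rceil$ and $K=2k+1$. For a positive integer $N$, define

$$\ell=2K+8+4\ln N,\qquad\sigma=\frac{\theta\delta}8,\qquad\gamma=\frac\sigma{6CN}.\tag{4.1}$$

These determine $G$ and $B$. Choose the least $N$ for which

$$N\ge\frac{100B\ell}{\theta\epsilon}.\tag{4.2}$$

It exists because $B\ell$ grows at most like $\sqrt N\log N$. Then set

$$\eta=\frac\theta{6B},\quad\rho=\frac{\delta\epsilon}{200B},\quad n=\Big\lceil\frac{5\theta G^2}{B\epsilon}\Big\rceil,\quad T=\Big\lceil\frac{30\Delta}{\delta\epsilon}\Big\rceil,\quad\omega=\min\Big\{\gamma,\frac{\rho\epsilon}{200\kappa dN}\Big\},\tag{4.3}$$

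and $\tau=\omega^2/(4\kappa)$. Let $H\ge1$ be the Lipschitz bound for $M_\tau$ from Lemma 5.1.

> **Algorithm 1: Adaptive perturbation**
>
> **Input:** products with a matrix $A\succeq I$.
>
> 1. Draw independent $\chi,\chi'\sim\mathcal N(0,I_d)$.
> 2. Compute $\hat u\approx A^k\chi$ and $\hat u'\approx A^k\chi'$, each with relative error at most $1/(3NH)$.
> 3. Swap them if necessary so that $\|\hat u\|\le\|\hat u'\|$.
> 4. **Output** $w=\sigma\hat u/\|\hat u'\|$.

> **Algorithm 2: First-order method for Problem (1.1)**
>
> Set $c_1=x_0$. For $t=1,\dots,T$, perform the following epoch.
>
> 1. Form (3.1) with center $c=c_t$. Set $b_1=0$ and $A_1=KI$.
> 2. For $j=1,\dots,N$:
>    - Obtain $w_j$ from Algorithm 1 applied to $A_j$. Set $x_j=c-\frac\delta2b_j+w_j$.
>    - Draw $s_j$ uniformly from $[0,1]$. Set $q_j=c+s_j(x_j-c)$.
>    - Draw $p_j$ uniformly from $\mathbb B_\rho(q_j)$. Set $A_{j+1}=A_j+M_\tau(p_j)$.
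>    - Let $\tilde g_j$ be the average of $\nabla\Phi_\tau$ at $n$ fresh uniform points of $\mathbb B_\rho(q_j)$, each computed to error $\epsilon/200$.
>    - Let $b_{j+1}$ be the projection of $b_j+\eta\tilde g_j$ onto $\mathbb B_1(0)$.
> 3. Estimate $F(c),F(x_1),\dots,F(x_N)$ to error $\delta\epsilon/400$. Let $c_{t+1}$ be the best $x_j$ if its estimate beats that of $c$ by more than $\delta\epsilon/200$. Otherwise let $c_{t+1}=c$.
>
> **Output** a uniformly random element of $c_1,\dots,c_T$.

The matrices $A_j$ are never formed. We store the points $p_j$ and compute products by finite differences, as described in Section 5.

**Theorem 4.1.** *Under Assumptions 2.3 and 2.4, the output of Algorithm 2 is $(\delta,\epsilon,\theta)$-stationary for $F$ with probability at least $9/10$. With $L=\infty$, the algorithm makes*

$$\widetilde O\Big(\frac\Delta{\delta^3\epsilon^5\theta^6}\Big)$$

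*oracle calls. With $L<\infty$, it makes*

$$\widetilde O\Big(\frac\Delta{\theta^2}\Big(\frac{L^2}{\delta\epsilon^3}+\frac L{\delta^2\epsilon^4}\Big)\Big)$$

*oracle calls. The hidden factors are polynomial in $\kappa$ and $\log(2dmS\Delta/(\delta\epsilon\theta))$.*

Running the algorithm with accuracy $\epsilon/2$ and $\theta=\epsilon/(2L)$ gives ordinary Goldstein stationarity.

**Corollary 4.2.** *If $L<\infty$, a $(\delta,\epsilon)$-stationary point of $F$ can be found with probability at least $9/10$ using*

$$\widetilde O\Big(\Delta\Big(\frac{L^4}{\delta\epsilon^5}+\frac{L^3}{\delta^2\epsilon^6}\Big)\Big)$$

*oracle calls.*

### 4.1 Main technical ideas

The following lemma makes no reference to bilevel structure.

**Lemma 4.3** (Adaptive smoothing). *Let $0<\sigma\le1/2$ and $H\ge1$. Let $R:\mathbb R^d\to\mathbb R^d$ be $C^1$, with a symmetric Jacobian $0\preceq M\preceq I$ that is $H$-Lipschitz on $\mathbb B_2(c)$. Assume*

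$$\|R(p)\|\le\frac\sigma{6N}(1+\|p-c\|)\qquad\text{for all }p.$$

*For $j=1,\dots,N$, obtain $w_j$ from Algorithm 1 with $A_j=KI+\sum_{i<j}M(p_i)$, and set $p_j=o_j+s_jw_j$. Suppose that, given the earlier rounds, $s_j$ is uniform on $[0,1]$, $o_j\in\mathbb B_1(c)$, and $(s_j,o_j)$ is independent of the two new Gaussians. Then*

$$\mathbb E\Big\|\sum_{j=1}^NM(p_j)\Big\|\le\ell=O(\log(2dN)).$$

*Proof.* Let $X_j=A_j^{2k}/\operatorname{tr}A_j^{2k}$ and $\phi_j(p)=\operatorname{tr}(X_jM(p))\in[0,1]$.

*Step 1: a potential bound.* Write $A=A_j$ and $Y=A^{-1/2}M(p_j)A^{-1/2}$. Since $0\preceq Y\preceq I/K$, we have $(I+Y)^K\preceq I+2KY$. By (F4),

$$\operatorname{tr}A_{j+1}^K\le\operatorname{tr}\big(A^K(I+Y)^K\big)\le\operatorname{tr}A^K+2K\phi_j(p_j)\operatorname{tr}A^{K-1}.$$

Let $\|A\|_K=(\operatorname{tr}A^K)^{1/K}$. Hölder's inequality and $d^{1/K}\le2$ give $\operatorname{tr}A^{K-1}\le2\|A\|_K^{K-1}$. By concavity of $t^{1/K}$,

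$$\|A_{j+1}\|_K\le\|A_j\|_K+4\phi_j(p_j).$$

As $\|A_1\|_K\le2K$, it follows that

$$\Big\|\sum_jM(p_j)\Big\|\le2K+4\sum_j\phi_j(p_j).\tag{4.4}$$

*Step 2: comparison with Gaussian samples.* Condition on the earlier rounds. Let $u=A^k\chi$ and $u'=A^k\chi'$, and put

$$p=o_j+s_j\sigma u/\|u'\|,\qquad p'=o_j+s_j\sigma u'/\|u\|.$$

These two points have the same law given $(s_j,o_j)$.

Write $\nu=1/(3NH)\le1/3$. If no swap occurs, then $\|u\|/\|u'\|\le(1+\nu)/(1-\nu)\le2$. Hence $p\in\mathbb B_2(c)$, and

$$\Big\|\frac{\hat u}{\|\hat u'\|}-\frac u{\|u'\|}\Big\|\le\nu\frac{\|\hat u\|}{\|\hat u'\|}+\nu\frac{\|u\|}{\|u'\|}\le3\nu.$$

Thus $\|p_j-p\|\le3\nu$. If a swap occurs, the same holds for $p'$. Since $\phi_j$ is nonnegative and $H$-Lipschitz on $\mathbb B_2(c)$, in either case

$$\phi_j(p_j)\le\phi_j(p)+\phi_j(p')+1/N.\tag{4.5}$$

*Step 3: integration by parts.* Given also $(s_j,o_j,u')$, the point $p$ has law $\mathcal N(o_j,r^2X_j)$, where

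$$r=s_j\sigma\sqrt{\operatorname{tr}A^{2k}}\,/\,\|u'\|.$$

Since $\operatorname{tr}X_j=1$, (F3) and the growth bound on $R$ give

$$r^2\,\mathbb E\phi_j(p)=\mathbb E\langle R(p),p-o_j\rangle\le\frac\sigma{6N}(2r+r^2).$$

Divide by $r^2$ and average over $u'$. Using $\mathbb E\|u'\|\le\sqrt{\operatorname{tr}A^{2k}}$, we obtain

$$\mathbb E[\phi_j(p)\mid s_j]\le\frac\sigma{6N}\Big(1+\frac2{s_j\sigma}\Big)\le\frac1{2Ns_j}.$$

Together with (4.5) and $\phi_j\le1$, this yields

$$\mathbb E\phi_j(p_j)\le\frac1N+\int_0^1\min\Big\{1,\frac1{Ns}\Big\}\,ds=\frac{2+\ln N}N.$$

Substitution into (4.4) finishes the proof. ∎

*Proof sketch of Theorem 4.1; see Appendix B.* By Lemma 4.3, the last term in (3.2) averages to a small fraction of $\epsilon$. Online gradient ascent then makes the directions $b_j$ perform nearly as well as $v$. Half of the margin $\frac\theta2\|\nabla\Phi_0\|$ pays for the regret, and the other half pays for the perturbations $w_j$. An epoch started at a nonstationary point therefore decreases $F$ by at least $\delta\epsilon/3$ in expectation.

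## 5 Lower-level problem with convex constraints: constructing the inexact oracles

### 5.1 Derivatives from primal solutions

For $\tau>0$, let $Q(z)=W_\tau(z)+\|x\|^2/(2\gamma)$, and define

$$J(e)=\arg\min_z\{Q(z)-\langle e,z\rangle\}.$$

The function $Q$ is $C^2$ and strongly convex (Appendix A). Hence $J=(\nabla Q)^{-1}$ is $C^1$, with symmetric Jacobian $\nabla J(e)=\nabla^2Q(J(e))^{-1}$. For $e=(p/\gamma,0)$ we have $z_\tau(p)=J(e)$. Therefore

$$M_\tau(p)w=w-\gamma^{-1}\big[\nabla J(e)(w,0)\big]_x,\qquad\nabla\Phi_\tau(p)=\gamma^{-1}\big[\nabla J(e)\nabla f(J(e))\big]_x.\tag{5.1}$$

Each quantity needs one directional derivative of $J$, which two primal solves approximate. No multiplier is estimated and no active set is identified.

**Lemma 5.1.** *Let $0<\omega\le\gamma\le1/(2\kappa)$. Then $M_\tau$ is symmetric and $0\preceq M_\tau\preceq I$. It is $H$-Lipschitz on $\mathbb B_2(c)$ with $H=\operatorname{poly}(\kappa,m,S,1/\gamma,1/\tau)$. For $p\in\mathbb B_1(c)$ and $\nu\in(0,1)$, one can compute*

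- *an admissible vector $a$,*
- *$F(p)$ or $\nabla\Phi_\tau(p)$ to error $\nu$, and*
- *$M_\tau(p)w$ to error $\nu\|w\|$,*

*each using*

$$O\Big(\kappa^2\log\frac{\kappa mS(2+\|c-x_0\|)}{\gamma\tau\nu}\Big)$$

*oracle calls.*

### 5.2 Approximating the hypergradient

A single epoch with $b_j=0$ gives an approximate Goldstein subgradient.

**Theorem 5.2.** *Under Assumptions 2.3 and 2.4 with $L<\infty$, one can compute a random vector $\tilde g$ with*

$$\mathbb E\operatorname{dist}(\tilde g,\partial_\delta F(x_0))\le\epsilon$$

*using $\widetilde O\big((L^4+L^2/\delta)\,\epsilon^{-4}\big)$ oracle calls.*

Both results are proved in Appendix C.

## 6 Limitations and future directions

Our exponents are larger than the $\delta^{-1}\epsilon^{-3}$ available under stronger assumptions, and we do not claim they are optimal. We also have not optimized the polynomial in $\kappa$. Without a Lipschitz bound, our guarantee requires $\theta>0$, so it does not give ordinary Goldstein stationarity in that case.

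The results concern oracle complexity. Each call returns the full constraint Jacobian, and the inner solver follows it with an explicit convex subproblem in $(x,y)$. A solver that only accepts a fixed $x$ does not directly implement (3.1). We also use Lipschitz Hessians to justify finite differences, although their constants appear only in logarithms. It would be useful to remove that assumption and to find a variant with cheaper subproblems.

# Appendix

## A Proofs from Section 3

### A.1 Proof of Lemma 3.1

For $\lambda\in\Lambda$, let $W^\lambda=\mathcal L_\lambda-\langle a,x\rangle+2\kappa^3\|x-c\|^2$. This function is $5\kappa^3$-smooth. Its Hessian, evaluated on a direction $(u,w)$, is at least

$$(4\kappa^3-\kappa)\|u\|^2-2\kappa\|u\|\|w\|+\kappa^{-1}\|w\|^2\ge\frac{\|u\|^2+\|w\|^2}{2\kappa}.$$

The function $\psi_\tau$ is a supremum of affine functions with slopes in $\Lambda$. Thus $W_\tau$ is a supremum of functions $W^\lambda+\text{constant}$, and it is $1/(2\kappa)$-strongly convex.

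*Part 1.* Optimality in (3.1) means $(R_\tau(p)/\gamma,0)\in\partial W_\tau(z_\tau(p))$. Let a prime denote evaluation at a second point $p'$, and omit $\tau$. Strong monotonicity gives

$$\frac\gamma{2\kappa}\|z-z'\|^2\le\langle R-R',P-P'\rangle=\langle R-R',p-p'\rangle-\|R-R'\|^2.$$

In particular, $\langle R-R',P-P'\rangle\ge0$, so both $P$ and $R$ are $1$-Lipschitz. Since $f$ is $\kappa$-Lipschitz, we also have

$$\|R-R'\|^2\le\langle R-R',p-p'\rangle,\qquad|\Phi-\Phi'|^2\le G^2\langle R-R',p-p'\rangle.$$

Thus $\Phi$ is $G$-Lipschitz. Taking $p'=p+te$ and letting $t\to0$ gives the two differential inequalities.

*Part 2.* The objectives defining $z_\tau(p)$ and $z_0(p)$ differ by at most $\tau$. Adding their quadratic growth inequalities gives $\|z_\tau-z_0\|^2/(2\kappa)\le2\tau$.

*Part 3.* For $x\in\mathcal X$, let $z_x=(x,y^*(x))$, and choose a multiplier $\lambda_x\in\Lambda$. Then $y^*(x)$ minimizes $\mathcal L_{\lambda_x}(x,\cdot)$, and

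$$\psi_0(h(z_x))=0=\langle\lambda_x,h(z_x)\rangle.$$

Hence $W_0\ge W^{\lambda_x}$, with equality at $z_x$. It follows that

$$(\pi_x,0):=\nabla W^{\lambda_x}(z_x)\in\partial W_0(z_x).\tag{A.1}$$

Now consider any $z=(x,y)$ and any $(\pi,0)\in\partial W_0(z)$. Put $D=\|z-z_c\|$. The set $\Lambda$ is compact and convex, and $W^\lambda$ is affine in $\lambda$. By the subdifferential formula for a maximum, $(\pi,0)=\nabla W^\lambda(z)$ for some $\lambda\in\Lambda$.

Assumption 2.3 and the choice of $a$ give $\|\nabla_xW^\lambda(z_c)\|\le2\kappa$ for every $\lambda\in\Lambda$. Therefore $\|\pi_c\|\le2\kappa$ and $\|\pi\|\le2\kappa+5\kappa^3D$. Strong monotonicity yields

$$\frac{D^2}{2\kappa}\le(4\kappa+5\kappa^3D)\|x-c\|.$$

Treating $D\le1$ and $D>1$ separately, we conclude that

$$\|z-z_c\|\le1+18\kappa^4\|x-c\|,\qquad\|\pi\|\le7\kappa^3+90\kappa^7\|x-c\|.\tag{A.2}$$

By (A.1), $P_0(c+\gamma\pi_c)=c$. Since $P_0$ is $1$-Lipschitz and $2\kappa\gamma\le1$,

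$$\|P_0(p)-c\|\le\|p-c\|+1.\tag{A.3}$$

Apply (A.2) with $z=z_0(p)$ and $\pi=R_0(p)/\gamma$. This gives $\|R_0(p)\|\le97\kappa^7\gamma(1+\|p-c\|)$. Part 2 and $\omega\le\gamma$ then give the bound for $R_\tau$.

*Part 4.* By (A.1), $y^*(x)$ is the unique minimizer of $W_0(x,\cdot)$ for $x\in\mathcal X$. This proves $\Phi_0=F\circ P_0$ where claimed.

For $x,x'\in\mathbb B_1(c)$, (A.2) gives $\|\pi_x\|,\|\pi_{x'}\|\le C$. Strong monotonicity then gives $\|z_x-z_{x'}\|^2\le4\kappa C\|x-x'\|$, so $F$ is continuous there. Finally, $F(x)=\Phi_0(x+\gamma\pi_x)$ by (A.1). Hence $|F(x)-\Phi_0(x)|\le GC\gamma$. ∎

### A.2 Proof of Lemma 3.2

On $\mathbb B_{3\delta/4}(c)$ we have $\|R_0\|\le2C\gamma\le\delta/5$. Thus $P_0$ maps this ball into the interior of $\mathbb B_\delta(c)$. If $B=G$, the first two claims are contained in Lemma 3.1. If $B=L$, they follow from $\Phi_0=F\circ P_0$, the nonexpansiveness of $P_0$, and the bound on $R_0$.

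Suppose $c$ is not $(\delta,\epsilon,\theta)$-stationary. Take the convex hull of the balls $\mathbb B_{\theta\|\xi\|}(\xi)$, where $\xi$ ranges over Fréchet subgradients at interior points of $\mathbb B_\delta(c)$. This set is nonempty by (F2). Each of its elements has norm greater than $\epsilon$, because (1.3) fails. Separation gives a unit vector $v$ with

$$\langle\xi,v\rangle\ge\epsilon+\theta\|\xi\|$$

for all such $\xi$. By (F2), any two interior points $x,x'$ of the ball and any $t>0$ satisfy

$$\|x'-x-tv\|\le\theta t\quad\Longrightarrow\quad F(x')-F(x)\ge\epsilon t.\tag{A.4}$$

Fix $p\in\mathbb B_{3\delta/4}(c)$ at which $P_0$ and $\Phi_0$ are differentiable. By Rademacher's theorem, almost every $p$ qualifies. Write $M=M_0(p)$.

*Case 1: $\|Mv\|<\theta/2$.* For $\|e\|\le\theta/2$,

$$P_0(p+t(v+e))-P_0(p)=tv+t\big((I-M)e-Mv\big)+o(t).$$

Since $\|I-M\|\le1$, (A.4) applies for small $t>0$. Hence $\langle\nabla\Phi_0,v+e\rangle\ge\epsilon$. Minimizing over $e$ proves (3.2), because $v^\top Mv\ge0$.

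*Case 2: $\|Mv\|\ge\theta/2$.* Put $r=\sqrt{v^\top Mv}$, so that $r\ge\|Mv\|\ge\theta/2$.

If $B=G$, then Lemma 3.1 and $\epsilon\le\theta G/2\le Gr$ give $\epsilon-\langle\nabla\Phi_0,v\rangle\le2Br$.

If $B=L$, then

$$F(P_0(p+tv))\ge F(P_0(p)+tv)-Lt\|Mv\|-o(t).$$

By (A.4), this gives $\epsilon-\langle\nabla\Phi_0,v\rangle\le Br$.

For either value of $B$, we have $\frac\theta2\|\nabla\Phi_0\|\le Br$. Therefore

$$\epsilon+\frac\theta2\|\nabla\Phi_0\|-\langle\nabla\Phi_0,v\rangle\le3Br\le\frac{6B}\theta r^2.$$

This is (3.2). ∎

## B Proof of Theorem 4.1

The acceptance test guarantees

$$F(c_{t+1})\le F(c_t),\qquad F(c_{t+1})\le\min_jF(x_j)+0.01\,\delta\epsilon.\tag{B.1}$$

Thus all centers lie in $\mathcal X_0$. The hypotheses of Lemmas 3.1 and 3.2 hold by (4.1)–(4.3). In particular, $G^2=9600\kappa^{10}N/(\theta\delta)$ and $N\ge100/\theta$, so $\theta G\ge2$.

Condition on the start of an epoch with center $c$. Since $\|w_j\|\le\sigma$, the points $x_j$ and $q_j$ lie in $\mathbb B_{5\delta/8}(c)$. Their $\rho$-neighborhoods lie in $\mathbb B_{3\delta/4}(c)$.

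**Gradient estimates.** Let $\bar g_j=\nabla\bar\Phi_0(q_j)$, so that $\|\bar g_j\|\le B$. Apply (F1) to $\Phi_\tau-\Phi_0$ and to $\langle R_\tau-R_0,v\rangle$, for any unit vector $v$. Lemma 3.1(2) gives

$$\|\nabla\bar\Phi_\tau-\nabla\bar\Phi_0\|\le\frac{\kappa d\omega}\rho\le\frac\epsilon{200},\qquad|v^\top(\bar M_\tau-\bar M_0)v|\le\frac{d\omega}\rho\le\frac1N.\tag{B.2}$$

We can therefore write

$$\tilde g_j=\bar g_j+e_j+e_j',\qquad\|e_j'\|\le\epsilon/100.\tag{B.3}$$

Here $e_j$ is the sampling error of the exact gradients $\nabla\Phi_\tau$. Given everything drawn before the $j$th batch, it has mean zero and second moment at most $G^2/n$.

**Curvature.** By Lemmas 3.1(3) and 5.1, Lemma 4.3 applies to $R_\tau$, with

$$o_j=c-\tfrac\delta2s_jb_j+(p_j-q_j).$$

The conditional mean of $M_\tau(p_j)$ given $q_j$ and the earlier rounds is $\bar M_\tau(q_j)$. Together with (B.2), this shows that every fixed unit vector $v$ satisfies

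$$\sum_j\mathbb E\,v^\top\bar M_0(q_j)v\le\ell+1\le2\ell.\tag{B.4}$$

**Correlation with $v$.** Suppose $c$ is not $(\delta,\epsilon,\theta)$-stationary. Take $v$ from Lemma 3.2; it does not depend on the randomness of the epoch. Write $\mathbb A$ for $\frac1N\sum_j\mathbb E$.

Average (3.2) over $\mathbb B_\rho(q_j)$ and apply Jensen's inequality. By (B.4) and (4.2),

$$\mathbb A\langle\bar g_j,v\rangle\ge\epsilon+\frac\theta2\mathbb A\|\bar g_j\|-\frac{12B\ell}{\theta N}\ge0.88\,\epsilon+\frac\theta2\mathbb A\|\bar g_j\|.\tag{B.5}$$

**Regret.** Expanding $\|b_{j+1}-v\|^2\le\|b_j+\eta\tilde g_j-v\|^2$ and summing gives

$$\sum_j\langle\tilde g_j,v-b_j\rangle\le\frac1{2\eta}+\frac\eta2\sum_j\|\tilde g_j\|^2.$$

By (B.3),

$$\mathbb E\|\tilde g_j\|^2\le3B\,\mathbb E\|\bar g_j\|+3G^2/n+3(\epsilon/100)^2.$$

Substituting $\eta=\theta/(6B)$ and using $\|v-b_j\|\le2$, we obtain

$$\mathbb A\langle\bar g_j,v-b_j\rangle\le\frac{3B}{\theta N}+\frac\theta4\mathbb A\|\bar g_j\|+\frac{\theta G^2}{4Bn}+0.03\,\epsilon\le\frac\theta4\mathbb A\|\bar g_j\|+0.11\,\epsilon.$$

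Subtracting this from (B.5) gives

$$\mathbb A\Big[\langle\bar g_j,b_j\rangle-\frac\theta4\|\bar g_j\|\Big]\ge0.77\,\epsilon.\tag{B.6}$$

**Descent.** Given $b_j$ and $w_j$, the point $q_j$ is uniform on $[c,x_j]$. Also, $\|w_j\|\le\frac\delta2\cdot\frac\theta4$. The fundamental theorem of calculus and (B.6) give

$$\mathbb A\big[\bar\Phi_0(x_j)-\bar\Phi_0(c)\big]=\mathbb A\Big\langle\bar g_j,\,w_j-\frac\delta2b_j\Big\rangle\le-0.385\,\delta\epsilon.$$

On $\mathbb B_{5\delta/8}(c)$, Lemma 3.2 gives

$$|\bar\Phi_0-F|\le B\rho+2BC\gamma\le0.01\,\delta\epsilon.$$

By (B.1), the expected decrease of $F$ in this epoch is at least $0.355\,\delta\epsilon\ge\delta\epsilon/3$.

No epoch increases $F$. Summing over the epochs therefore yields

$$\frac{\delta\epsilon}3\sum_{t=1}^T\Pr\big[c_t\text{ is not }(\delta,\epsilon,\theta)\text{-stationary}\big]\le\Delta.$$

The output fails with probability at most $3\Delta/(T\delta\epsilon)\le1/10$.

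**Cost.** A product with $A_j$ uses at most $N$ products with matrices $M_\tau(p_i)$. Suppose each has error at most $\nu\le1$ times the norm of its input. By induction on the number of multiplications, the error in $A_j^k\chi$ is at most

$$\big((K+N+N\nu)^k-(K+N)^k\big)\|\chi\|\le k\nu(2K+2N)^k\|\chi\|.$$

Since $\|A_j^k\chi\|\ge\|\chi\|$, the accuracy required by Algorithm 1 holds with

$$\nu^{-1}=3NHk(2K+2N)^k.$$

The logarithm of this quantity is polylogarithmic in the parameters. Also, $\|c_t-x_0\|\le T$. By Lemma 5.1, each product, gradient and value costs $\widetilde O(1)$ calls. An epoch thus costs $\widetilde O(N^2+Nn)$ calls.

Solving (4.2) gives

$$N=\widetilde O\Big(\min\Big\{\frac1{\delta\epsilon^2\theta^3},\ \frac L{\epsilon\theta}\Big\}\Big).$$

If $B=G$, then $n=\lceil5\theta G/\epsilon\rceil\le N$. If $B=L$, then

$$Nn=\widetilde O\Big(N+\frac{N^2}{L\delta\epsilon}\Big)=\widetilde O\Big(\frac L{\delta\epsilon^3\theta^2}\Big).$$

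Multiplying by $T=O(\Delta/(\delta\epsilon))$ gives both stated bounds. ∎

## C Proofs from Section 5

### C.1 Proof of Lemma 5.1

**Regularity.** The matrix $M_\tau$ is symmetric by (5.1). Lemma 3.1(1) then gives $0\preceq M_\tau\preceq I$.

The map $J$ is $2\kappa$-Lipschitz. By (A.2), (A.3) and Lemma 3.1(2), the point $J(c/\gamma,0)=z_\tau(c)$ is within $20\kappa^4$ of $z_c$. Hence $J$ maps the ball

$$\mathcal E=\mathbb B_{3/\gamma}\big((c/\gamma,0)\big)$$

into the ball of radius $D=20\kappa^4+6\kappa/\gamma$ around $z_c$. On the latter ball, $\|\nabla h\|\le S(1+D)$.

The chain rule, Assumption 2.4 and the bounds on $\psi_\tau$ show that $\nabla^2Q$ is Lipschitz on that ball, with constant $\operatorname{poly}(\kappa,m,S,1/\gamma,1/\tau)$. Since $\|(\nabla^2Q)^{-1}\|\le2\kappa$, the Jacobian $\nabla J$ is $H'$-Lipschitz on $\mathcal E$ for another such polynomial $H'\ge1$. By (5.1), we may take $H=H'/\gamma^2$.

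**Primal solves.** We use the prox-linear method; compare [26, §2.3]. Let $\Psi=Q-\langle e,\cdot\rangle$, with minimizer $z^*=J(e)$. Let $\Psi(\cdot\,;z')$ be the convex function obtained by replacing $g$ and $h$ with their linearizations at $z'$. One oracle call determines this function.

Because $\psi_\tau$ is a supremum of affine functions with slopes in $\Lambda$, and every $\mathcal L_\lambda$ is $\kappa$-smooth,

$$|\Psi(z)-\Psi(z;z')|\le\frac\kappa2\|z-z'\|^2.$$

Define $z^{i+1}=\arg\min_z\{\Psi(z;z^i)+\frac\kappa2\|z-z^i\|^2\}$. Then

$$\Psi(z^{i+1})\le\min_z\{\Psi(z)+\kappa\|z-z^i\|^2\}.$$

Write $E_i=\Psi(z^i)-\Psi(z^*)$, so that $\|z^i-z^*\|^2\le4\kappa E_i$. Choosing $z=z^*$ gives $E_1\le\kappa\|z^0-z^*\|^2$. Choosing $z=z^i+(z^*-z^i)/(8\kappa^2)$ gives

$$E_{i+1}\le\Big(1-\frac1{16\kappa^2}\Big)E_i.$$

This rate is independent of $\tau$ and $\gamma$.

The same argument, with $x$ fixed and $\tau=0$, computes $y^*(x)$ for $x\in\mathcal X$. It therefore provides $F(p)$ and $a$.

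Every solve can start at $(x_0,y_0)$. Applying (A.2) with center $x_0$ shows that the initial distance is polynomial in $\kappa$, $S$, $1/\gamma$ and $1+\|c-x_0\|$.

**Finite differences.** Let $e=(p/\gamma,0)$, $\|u\|=1$ and $0<t\le1$. Then $e,e+tu\in\mathcal E$, and

$$\Big\|\frac{J(e+tu)-J(e)}t-\nabla J(e)u\Big\|\le H't.$$

Computing both solutions to error $t^2$ adds at most $2t$. Evaluating $\nabla f$ at the approximate solution changes it by at most $St^2$. Directions of other lengths are handled by scaling.

By (5.1), choosing $t=\nu/\operatorname{poly}(\kappa,S,H',1/\gamma)$ gives the required accuracies. The linear convergence above gives the stated number of calls. ∎

### C.2 Proof of Theorem 5.2

Run steps 1 and 2 of one epoch at $c=x_0$, with $\theta=1$ and $b_j=0$ for all $j$. Let $N$ be the least positive integer with $N\ge16L^2\ell/\epsilon^2$, and let $n=\lceil16G^2/(N\epsilon^2)\rceil$. Keep the formulas for $\sigma,\gamma,\rho,\omega$. Output

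$$\tilde g=\frac1N\sum_j\tilde g_j.$$

Lemma 4.3, (B.2) and (B.3) remain valid with these choices.

Let $s(v)=\max_{\xi\in\partial_\delta F(c)}\langle\xi,v\rangle$. By (F2), $F(x+tv)-F(x)\le t\,s(v)$ for $t>0$ whenever both points are interior to $\mathbb B_\delta(c)$. Comparing $P_0(p+tv)$ with $P_0(p)+tv$, as in Appendix A.2, gives

$$\langle\nabla\Phi_0(p),v\rangle\le s(v)+L\sqrt{v^\top M_0(p)v}$$

for almost every $p\in\mathbb B_{3\delta/4}(c)$ and all unit vectors $v$. Averaging and using Jensen's inequality, we obtain

$$\operatorname{dist}\Big(\frac1N\sum_j\bar g_j,\ \partial_\delta F(c)\Big)\le L\Big(\frac1N\max_{\|v\|=1}\sum_jv^\top\bar M_0(q_j)v\Big)^{1/2}.\tag{C.1}$$

Write $M_j=M_\tau(p_j)$ and $\bar M_j=\bar M_\tau(q_j)$. Condition on the earlier rounds and on $q_j$. The inequalities $e^{-M_j}\preceq I-M_j/2$ and $\log Y\preceq Y-I$ give

$$\log\mathbb Ee^{-M_j}\preceq-\bar M_j/2.$$

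Applying (F5) one round at a time shows that

$$\mathbb E\operatorname{tr}\exp\Big(\sum_j(\bar M_j/2-M_j)\Big)\le d.$$

Jensen's inequality and Lemma 4.3 now give

$$\mathbb E\Big\|\sum_j\bar M_j\Big\|\le2\ell+2\ln d\le3\ell.$$

By (B.2), the expectation of (C.1) is at most $L\sqrt{4\ell/N}\le\epsilon/2$.

The errors $e_j$ in (B.3) are martingale differences. Therefore

$$\mathbb E\Big\|\tilde g-\frac1N\sum_j\bar g_j\Big\|\le\frac G{\sqrt{Nn}}+\frac\epsilon{100}\le\frac\epsilon2.$$

This proves the accuracy claim. Finally, $N=\widetilde O(L^2\epsilon^{-2})$ and $n=\widetilde O(\delta^{-1}\epsilon^{-2})$. The cost is

$$\widetilde O(N^2+Nn)=\widetilde O\big((L^4+L^2/\delta)\,\epsilon^{-4}\big),$$

as claimed. ∎
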